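# The best possible oracle inequality for model selection under power tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study selection among $p$ estimators by empirical risk minimization, under a margin condition and a power tail condition on the envelope of the losses. Mitchell and van de Geer bounded the moments of the excess risk under these assumptions. We find the smallest remainder depending on $n$ and $p$ only through $(\log p)/n$ that is valid in expectation. For large $p$, it gives the worst case of every moment below the tail order, including the leading constant. For polynomially many candidates, the worst case is instead a step function of $\log p/\log n$, and we find its limit law. For small $p$, we determine its order.

## 1. Introduction

Suppose that $p\ge2$ estimators have been computed from training data, and that one of them is to be chosen using independent test observations $Z_1,\dots,Z_n$. Given the training data, the estimators are represented by fixed loss functions $\gamma_1,\dots,\gamma_p$. Empirical risk minimization selects

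$$\hat\jmath\in\arg\min_{1\le j\le p}\sum_{i=1}^n\gamma_j(Z_i).$$

Mitchell and van de Geer [16, Theorem 7.1(i)] proved an oracle inequality for this rule under a general margin condition, assuming only power tails for the envelope of the losses. We keep their procedure and their assumptions, and determine how large the excess risk can be.

For bounded losses, hold-out selection is treated in [3]. Rates for empirical risk minimization with heavy tails are given in [7] and [9], and for least squares in [10]. Envelope conditions can be avoided by changing the selection rule, for instance to medians of means [13]. Our lower bounds concern empirical risk minimization only.

The sharpest related results we know are maximal inequalities. Basu and Kuchibhotla [2] bounded the expected maximum of $p$ averages with a common variance bound and an envelope moment of order at least two. They found a logarithmic gain over the usual truncation bound. Chang [5] proved that the resulting order is attained, with constants $1/640$ and $8$ in the heavy-tailed regime, and that it is not attained for small $p$. The logarithmic gain below is of the same kind. The new results here are the exact value of the worst-case excess risk, its limit law for polynomial $p$, and its order for small $p$. They hold for every tail order $s>1$.

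Our upper bound uses mutual information, following [17], [18] and [4]. Its rate-distortion form is close to [15], and the lower bound adapts Shannon's random coding argument [6, Chapter 10]. Conditionally independent coordinates also appear in the lower bounds of [5]. Localization by star hulls and fixed points follows [1]. Higher moments are handled by truncation, as in inequalities of Fuk–Nagaev type [8].

### 1.1. Notation

We write $P\gamma=n^{-1}\sum_i\mathbf E\gamma(Z_i)$ and $P_n\gamma=n^{-1}\sum_i\gamma(Z_i)$. Put $\gamma^c(Z_i)=\gamma(Z_i)-\mathbf E\gamma(Z_i)$ and $\sigma^2(\gamma)=P(\gamma^c)^2$. If the observations are not identically distributed, the index $i$ is regarded as part of $Z_i$.

Let $\gamma_0$ be the target, which minimizes $P\gamma$ over a class containing the candidates, and let $\gamma_*$ be a best candidate. Define

$$\mathcal E_j=P(\gamma_j-\gamma_0),\qquad \mathcal E_*=\min_j\mathcal E_j,\qquad \hat{\mathcal E}=\mathcal E_{\hat\jmath},\qquad \delta_j=\mathcal E_j-\mathcal E_*,\qquad R=\hat{\mathcal E}-\mathcal E_*,$$

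$$\xi_j=\gamma_*^c-\gamma_j^c,\qquad \zeta_*=\gamma_*^c-\gamma_0^c,\qquad \Gamma=\max_j|\xi_j|,\qquad \rho=\frac{\log p}{n}.$$

The definition of $\hat\jmath$ gives

$$R\le P_n\xi_{\hat\jmath}.\tag{1}$$

Throughout, $1\le r<s$ are fixed and $s'=s/(s-1)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $r$ and $s$. In limit statements, all other parameters may vary unless they are said to be fixed. All results hold however ties are broken.

### 1.2. Goal

Let $\kappa,C$ be the margin constants and $s,M$ the tail constants, defined in Section 2. Corollary 7.1(i) of [16] states, for $2\kappa r<1+\log p$, that

$$\|\hat{\mathcal E}\|_r^{1/(2\kappa)}\le\mathcal E_*^{1/(2\kappa)}+c_{\kappa,r,s}\Big[(C^2\rho)^{\kappa/(2\kappa-1)}+M\rho^{1-r/s}\Big]^{1/(2\kappa)}.\tag{2}$$

We construct a quantity $\Psi$, depending on $n$ and $p$ only through $\rho$, such that

$$\mathbf E\hat{\mathcal E}\le\mathcal E_*+\Psi$$

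for all $n$ and $p$. For every $\eta\in(0,1)$, the worst case of $\|\hat{\mathcal E}-\mathcal E_*\|_r$ lies between $(1-\eta)\Psi$ and $(1+\eta)\Psi$, up to an additive term that does not depend on $p$.

For example, take $\kappa=1$, $\mathcal E_*=0$ and $\log n\ll\log p\ll n$. Then (2) gives the order $\rho^{1-r/s}$. The true worst case, for every $r<s$, is

$$(1+o(1))\,\frac{s}{s-1}\,M\left(\frac{s\rho}{\log(1/\rho)}\right)^{1-1/s}.$$

### 1.3. Organization of the paper

Section 2 states the assumptions. Section 3 gives an information inequality, and defines and evaluates $\Psi$. Section 4 describes the quadratic margin case. Section 5 contains the general theorems, and Section 6 the proofs.

## 2. Margin behavior and tails

**Definition 2.1.** *Fix $\kappa\ge1$, $C,M>0$ and $\mathcal E_*\ge0$, and put*

$$v(x)=C^2(\mathcal E_*+x)^{1/\kappa}.$$

*A* problem *consists of independent observations and losses $\gamma_0,\dots,\gamma_p$ with oracle excess risk $\mathcal E_*$, such that*

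$$\sigma^2(\gamma_j-\gamma_0)\le v(\delta_j),\quad j=1,\dots,p,\tag{3}$$

$$P(\Gamma>K)\le(M/K)^s,\quad K>0.\tag{4}$$

*We denote by $W_r$ the supremum of $\|R\|_r$ over all problems with i.i.d. observations.*

These are the assumptions of [16, Theorem 7.1(i)]: condition (3) is the margin condition there, with the distance taken as small as allowed. Our upper bounds, except those of Theorem 5.2, do not require identical distributions.

Condition (3) implies

$$P\zeta_*^2\le v(0),\qquad P(\xi_j-\zeta_*)^2\le v(\delta_j),\qquad P\xi_j^2\le4v(\delta_j).$$

Set $a(x)=nx^2/v(x)$ for $x>0$, and $a(0)=0$. Since $v$ is concave and increasing,

$$v(tx)\le tv(x),\qquad ta(x)\le a(tx)\le t^2a(x),\qquad t\ge1.\tag{5}$$

The margin determines two scales $w$ and $g$, and the tails determine two scales $u$ and $h$:

$$a(w)=1,\qquad a(g)=2\log p,\qquad u=Mn^{-1/s'},\qquad h=M\rho^{1/s'}.$$

Neither $u$ nor $w$ depends on $p$. Note that $g^2=2\rho v(g)$ and $(nu)^s=nM^s$. Margin and tails are compared through

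$$p_0=a(u),\qquad A=\frac{a(h)}{\log p}=\frac{h^2}{\rho v(h)}.$$

## 3. An information inequality

Selecting among $p$ candidates can change the joint law of the selected index and a typical observation by at most $\rho$ in Kullback–Leibler divergence. It cannot change the law of the envelope. The next definition records both restrictions. We write $\mu Y$ for the expectation of $Y$ under $\mu$.

**Definition 3.1.** *A pair $(\mu,\nu)$ of laws of a vector $(G,\zeta,\xi)\in\mathbf R^3$ is* admissible at level *$x>0$ if:*

1. *$(G,\zeta)$ has the same law under $\mu$ and $\nu$, and $\mathrm{KL}(\nu\|\mu)\le\rho$;*
2. *$G\ge M\vee|\xi|$ almost surely, and $\mu(G>K)\le(M/K)^s$ for all $K>0$;*
3. *$\mu\xi=0$, $\mu\zeta^2\le v(0)$ and $\mu(\xi-\zeta)^2\le v(x)$.*

*Let $U(x)$ be the supremum of $\nu\xi$ over these pairs.*

**Lemma 3.1.** *In any problem, let $\phi_1,\dots,\phi_p$ satisfy $P\phi_j=0$ and $|\phi_j|\le\Gamma$. If a random index $J$ satisfies*

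$$\sum_j\mathbf P(J=j)\,P(\phi_j-\zeta_*)^2\le v(x),$$

*then $\mathbf EP_n\phi_J\le U(x)$.*

**Lemma 3.2.** *The equation $U(\Psi)=\Psi$ has a unique positive solution, and $\Psi\le s'M$. We have $x\le U(x)$ if and only if $x\le\Psi$. For $x\ge\Psi$, we have $U(x)\le\sqrt{x\Psi}$.*

This solution is our remainder. It can be evaluated as follows.

**Lemma 3.3.**

*(i) Always, $\Psi\le g+4s'h$.*

*(ii) If $\rho\le1$ and $v(g)\le M^2$, then $\Psi\asymp g+h\{\log(e+A)\}^{-1/s'}$.*

*(iii) If $\rho\le1$ and $A\to\infty$, then $\Psi\sim s'h(\log A)^{-1/s'}$.*

*(iv) If $\rho\to0$, $A\to0$ and $v(g)\le M^2$, then $\Psi\sim g$.*

For fixed $\kappa,C,M$, the condition $v(g)\le M^2$ holds as soon as $\rho$ and $\mathcal E_*$ are small.

## 4. Quadratic margin, power tails

We first describe the simplest case, in which $p_0=Mn^{1/s}/C^2$ and $A=M\rho^{-1/s}/C^2$.

**Lemma 4.1.** *Let $\kappa=1$ and $\mathcal E_*=0$. Fix $C$ and $M$, and let $n\to\infty$.*

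*(i) If $p\ll n^{1/s}$, then $W_1\sim C^2(p-1)/n$.*

*(ii) If $n^{k/s}\ll p\ll n^{(k+1)/s}$ for a fixed integer $k\ge1$, then*

$$W_1\sim Mn^{-1/s'}\,\frac{s'}{(k-1)!}\int_0^\infty t^{k-1/s}e^{-t}\,dt.$$

*(iii) If $\log n\ll\log p\ll n$, then $W_r\sim s'M\{s\rho/\log(1/\rho)\}^{1/s'}$.*

*Proof.* Parts (ii) and (iii) are instances of Theorem 5.2 and Corollary 5.2. Part (i) is proved in Section 6.3. □

Thus, with polynomially many candidates, the worst-case rate has no logarithmic factor. Its constant jumps each time $p$ passes an integer power of $n^{1/s}$.

## 5. General margin and tails

### 5.1. Large values of $p$

The following is our main theorem. It holds for all $n\ge1$ and $p\ge2$.

**Theorem 5.1.** *(i) In every problem,*

$$\mathbf E\hat{\mathcal E}\le\mathcal E_*+\Psi.$$

*(ii) For each $\eta\in(0,1)$ there is a constant $c=c(\eta,r,s)$ such that, in every problem,*

$$\|\hat{\mathcal E}-\mathcal E_*\|_r\le(1+\eta)\Psi+c(u+w).$$

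*(iii) The constant can be chosen so that also*

$$W_r\ge(1-\eta)\Psi-c(u+w).$$

**Corollary 5.1.** *(Optimality) Fix $\kappa,C,M,\mathcal E_*$, and regard $\Psi$ as a function of $\rho$. For every $\rho_1>0$,*

$$\sup_{n,p:\ \log p\le n\rho_1}W_1=\Psi(\rho_1).$$

**Corollary 5.2.** *(Asymptotics) Suppose that $\rho\to0$, $v(g)\le M^2$ and $\log(e+p_0)=o(\log p)$. Then $W_r\sim\Psi$. In particular,*

$$W_r\sim g\quad\text{if }A\to0,\qquad\quad W_r\sim s'M\Big(\frac{\rho}{\log A}\Big)^{1/s'}\quad\text{if }A\to\infty.$$

### 5.2. Intermediate values of $p$

When $p$ is polynomial in $p_0$, the term $u$ is not negligible, and finitely many observations determine the excess risk. Let $\tau_1<\tau_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and put

$$S_k=\tau_1^{-1/s}+\dots+\tau_k^{-1/s}.$$

Summing the moments of the gamma distributions gives $\mathbf ES_k=\frac{s'}{(k-1)!}\int_0^\infty t^{k-1/s}e^{-t}dt$.

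**Theorem 5.2.** *Fix an integer $k\ge1$. Suppose that $n\to\infty$ and $p_0^k\ll p\ll p_0^{k+1}$. Every sequence of i.i.d. problems satisfies*

$$\limsup\mathbf P(R\ge yu)\le\mathbf P(S_k\ge y),\qquad y>0,$$

*and for some such sequence $R/u$ converges in law to $S_k$. Moreover, $W_r\sim u\|S_k\|_r$.*

### 5.3. Small values of $p$, and the order for all $p$

**Theorem 5.3.** *(i) If $p\le p_0$, then*

$$W_r\asymp\sup_{x>0}x\,\theta(x)^{1/r},\qquad\text{where}\quad\theta(x)=\min\Big\{1,\Big(\frac ux\Big)^s,\frac p{a(x)}\Big\}.$$

*(ii) If $p\ge p_0$, $\rho\le1$ and $v(g)\le M^2$, then*

$$W_r\asymp\Psi\asymp g+M\Big(\frac{\rho}{\log(e+A)}\Big)^{1/s'}.$$

### 5.4. Special cases

Fix $\kappa,C,M$, and put $q=2-1/\kappa$. In the asymptotic statements below, $p\to\infty$ and $\rho\to0$.

**A correct candidate, lighter tails.** If $\mathcal E_*=0$ and $q>s'$, then

$$W_r\sim(2C^2\rho)^{1/q}.$$

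**A correct candidate, heavier tails.** Let $\mathcal E_*=0$ and $\beta=1-q/s'>0$. Then $p_0=M^qn^\beta/C^2$. For $\log p\gg\log n$,

$$W_r\sim s'M\Big(\frac{\rho}{\beta\log(1/\rho)}\Big)^{1/s'}.$$

For $p\le p_0$, Theorem 5.3 gives

$$W_r\asymp\begin{cases}(C^2p/n)^{1/q},& r\le q,\\ u\,(p/p_0)^{(s-r)/(r(s-q))},& q<r<s.\end{cases}$$

**No correct candidate.** Fix $\mathcal E_*>0$ with $v(0)<M^2$, and let $s>2$. Then

$$W_r\sim C\mathcal E_*^{1/(2\kappa)}\sqrt{2\rho}.$$

Here the remainder provided by (2) is at least of order $\rho^{1/(4\kappa-2)}$. That selection can lose the order $\sqrt\rho$ is known [11].

**Remark.** For $p=O(p_0)$, for bounded $p$, and at the transitions $p\asymp p_0^k$, we determine only the order of $W_r$, apart from Lemma 4.1(i). The worst case is taken over all losses satisfying (3) and (4), so a particular loss may behave better. We do not revisit the exponential moment case of [16].

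## 6. Proofs

We use two elementary facts. If $Y\le B$ with $B>0$, then for $\lambda>0$,

$$\log\mathbf Ee^{\lambda Y}\le\lambda\mathbf EY+\frac{e^{\lambda B}-1-\lambda B}{B^2}\,\mathbf EY^2.\tag{6}$$

If $G\ge0$ satisfies the tail bound (4), then

$$\mathbf EG\le s'M,\qquad\mathbf E(G-K)_+\le\frac{M^sK^{1-s}}{s-1},\qquad\mathbf EG1\{G>K\}\le s'M^sK^{1-s}.\tag{7}$$

We write $T_K$ for the projection of $\mathbf R$ onto $[-K,K]$.

### 6.1. Proofs for Section 3

**Proof of Lemma 3.1.** Let $\pi$ be the law of $J$, and let $Q$ be the average over $i$ of the laws of $(J,Z_i)$. Joint convexity of the divergence and independence of the observations give

$$\mathrm{KL}(Q\|\pi\otimes P)\le\frac1n\sum_iI(J;Z_i)\le\frac1nI(J;Z_1,\dots,Z_n)\le\rho,$$

where $I$ denotes mutual information. Let $\mu$ and $\nu$ be the images of $\pi\otimes P$ and $Q$ under

$$(j,z)\mapsto(\Gamma(z)\vee M,\ \zeta_*(z),\ \phi_j(z)).$$

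The variable $z$ has law $P$ under both measures, and taking images does not increase the divergence. Hence $(\mu,\nu)$ is admissible at level $x$. Finally, $\nu\xi=\mathbf EP_n\phi_J$. □

**Proof of Lemma 3.2.** The function $U$ is nondecreasing, and $U\le s'M$ by (7). It is positive: take $G=M$, $\zeta=0$ and $\xi=\pm(M\wedge\sqrt{v(x)})$, with a fair sign under $\mu$ and a slightly biased sign under $\nu$.

Let $t\ge1$. By (5), dividing $\zeta$ and $\xi$ by $\sqrt t$ turns a pair admissible at level $tx$ into one admissible at level $x$. Thus

$$U(x)\le U(tx)\le\sqrt t\,U(x).$$

So $U(x)/x$ is continuous and decreases strictly from $\infty$ to $0$. All the assertions follow. □

**Lemma 6.1.** *For all $x,K,\Lambda>0$,*

$$U(x)\le\sqrt{2\rho v(x)}+2s'h,\tag{8}$$

$$U(x)\le\frac{K\rho}{\Lambda}+\frac{4v(x)e^\Lambda}{K\Lambda}+\frac{M^sK^{1-s}}{s-1}.\tag{9}$$

**Proof.** For an admissible pair, the entropy inequality gives $\lambda\nu Y\le\rho+\log\mu e^{\lambda Y}$.

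For (9), take $Y=\xi\wedge K$ and $\lambda=\Lambda/K$. Then $\mu Y\le0$, $\mu Y^2\le4v(x)$ and $\xi\le Y+(G-K)_+$. Apply (6) and (7).

For (8), take $Y=T_K\xi-T_K\zeta$, so that $Y\le2K$ and $\mu Y^2\le v(x)$. Use (6), the bound $e^t-1-t\le t^2/(2-2t/3)$ for $0<t<3$, and optimize over $\lambda$. This gives

$$(\nu-\mu)Y\le\sqrt{2\rho v(x)}+2K\rho/3.$$

Since $\mu\xi=0$ and $\zeta$ has the same law under both measures,

$$\nu\xi\le(\nu-\mu)Y+2\mu(G-K)_+.$$

Take $K=M\rho^{-1/s}$, for which $K\rho=M^sK^{1-s}=h$. □

**Proof of Lemma 3.3.** *Upper bounds.* If $\Psi>g$, then (5) gives

$$\sqrt{2\rho v(\Psi)}\le\sqrt{g\Psi}\le(g+\Psi)/2.$$

Hence (8) proves (i). For $A>1$, apply (9) with $x=h$, $\Lambda=\log A$ and $K=M(\Lambda/\rho)^{1/s}$. We obtain

$$U(h)\le h\Lambda^{-1/s'}\big(s'+4\Lambda^{-2/s}\big).$$

If $A$ exceeds a constant depending on $s$, the right side is at most $h$. Then $\Psi\le h$, and so $\Psi=U(\Psi)\le U(h)$. Together with (i), this proves the upper bounds in (ii) and (iii).

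If $A<2$, then $a(h)<a(g)$, and (5) gives $h^2/g^2\le A/2$. So (i) also proves the upper bound in (iv).

*Lower bound from the margin.* Suppose $v(g)\le M^2$ and let $0<t<1$. Take $G=M$, $\zeta=0$ and $\xi=\pm\sqrt{tv(g)}$. Let the sign have mean zero under $\mu$ and mean $b=\sqrt{2t\rho}$ under $\nu$. Then $\mu\xi^2\le v(tg)$ and $\nu\xi=tg$.

The divergence is at most $b^2$ for $b\le1$, and is $(1/2+o(1))b^2$ as $b\to0$. By Lemma 3.2, we get $\Psi\ge g/2$ if $\rho\le1$, and $\liminf\Psi/g\ge1$ if $\rho\to0$.

*Lower bound from the tails.* Suppose $\rho\le1$. Let $\ell$ be the smallest number in $[1,\infty)$ with $e^\ell\ge2A(\ell+2)$, and define $K>M$ by $(M/K)^s=\rho/(\ell+2)$. Let $\zeta=0$, and let $G$ have the Pareto law $\mu(G>t)=(M/t)^s$, $t\ge M$.

On $\{G\le K\}$ put $\xi=0$. On $\{G>K\}$ put $\xi=G$ under $\nu$. Under $\mu$, on this event, let $\xi$ take each of the values $\pm G$ with conditional probability $e^{-\ell}(K/G)^2$, and be zero otherwise. Then

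$$\mathrm{KL}(\nu\|\mu)=(M/K)^s(\ell+2/s)\le\rho,\qquad y:=\nu\xi=s'h(\ell+2)^{-1/s'}.$$

Moreover, by the choice of $\ell$ and (5),

$$\mu\xi^2=2e^{-\ell}A\,v(h)(\ell+2)^{2/s-1}\le v(h)(\ell+2)^{-1/s'}\le v(y).$$

Thus $U(y)\ge y$, so $\Psi\ge y$. Since $\ell\lesssim\log(e+A)$, and $\ell\sim\log A$ as $A\to\infty$, the remaining lower bounds follow. □

### 6.2. Proofs for Section 5

#### 6.2.1. Preparatory lemmas

**Lemma 6.2.** *(Klein and Rio [12, Theorem 1.1]) Let $S=\max_j\sum_i\psi_j(Z_i)$, where $\mathbf E\psi_j(Z_i)=0$, $|\psi_j|\le B$ and $\sum_i\mathbf E\psi_j^2(Z_i)\le V$. Then for $t>0$,*

$$\mathbf P(S\ge\mathbf ES+t)\le\exp\Big(-\frac{t^2}{2V+4B\,\mathbf ES+3Bt}\Big).$$

Let $\Gamma_{(1)}\ge\Gamma_{(2)}\ge\cdots$ be the ordered values of the $\Gamma(Z_i)$, followed by zeros.

**Lemma 6.3.** *In every problem, $\mathbf Ea(R)\le4(p-1)$, and the factor 4 may be omitted if $\mathcal E_*=0$. For integers $k\ge1$, $0<\varepsilon<1$ and $x>0$,*

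$$\mathbf P(R\ge x)\le\mathbf P\Big(\frac1n\sum_{i=1}^k\Gamma_{(i)}\ge(1-\varepsilon)x\Big)+\frac{c_{k,\varepsilon}\,p}{a(x)^{k+1}}.\tag{10}$$

*If $p\le p_0^{k+1}$, then*

$$\mathbf P(R\ge yu)\le c_{k,s}\,y^{-s},\qquad y\ge1.\tag{11}$$

**Proof.** If $\delta_j>0$, then (1) and Chebyshev's inequality give $\mathbf P(\hat\jmath=j)\le4/a(\delta_j)$. When $\mathcal E_*=0$ we have $\zeta_*=0$, so the factor 4 is not needed. Summing over $j$ proves the first assertion.

Fix $j$ with $\delta_j\ge x$. Put $V=4nv(\delta_j)$, $t=\varepsilon n\delta_j$ and $B=t/(k+1)$. By independence and Chebyshev's inequality, the probability that more than $k$ of the $\xi_j(Z_i)$ exceed $B$ is at most $(V/B^2)^{k+1}$. By (6) with $e^{\lambda B}=1+Bt/V$,

$$\mathbf P\Big(\sum_i\big(\xi_j(Z_i)\wedge B\big)\ge t\Big)\le\Big(\frac{eV}{Bt}\Big)^{k+1}.$$

The two bounds add up to at most $c_{k,\varepsilon}a(x)^{-k-1}$. Outside the two events,

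$$P_n\xi_j\le\varepsilon\delta_j+\frac1n\sum_{i=1}^k\Gamma_{(i)}.$$

A union bound and (1) give (10).

For (11), note that $p_0\ge1$, so we may increase $k$ until $k+1\ge s$. Apply (10) with $\varepsilon=1/2$ and $x=yu$. The first term is at most $\mathbf P(\Gamma_{(1)}\ge nyu/(2k))\le(2k/y)^s$. By (5), the second is at most $c_{k,1/2}\,y^{-k-1}$. □

**Lemma 6.4.** *Let $x>0$, $0<\varepsilon<1/2$ and*

$$0<\lambda\le\min\{\varepsilon,\ (u/x)^s,\ (1-2\varepsilon)(p-1)/a(x)\}.$$

*There is an i.i.d. problem with $\mathbf P(R\ge(1-2\varepsilon)x)\ge1-e^{-\lambda}$.*

**Proof.** Take disjoint sets $D_2,\dots,D_p$, each of probability $\lambda/(n(p-1))$. Put

$$\gamma_0=-\mathcal E_*,\qquad\gamma_1=0,\qquad\gamma_j=x(1-\varepsilon-n1_{D_j}),\quad j\ge2.$$

For $j\ge2$ we have $\delta_j\ge(1-2\varepsilon)x$ and

$$\sigma^2(\gamma_j)\le nx^2\lambda/(p-1)\le(1-2\varepsilon)v(x)\le v(\delta_j).$$

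The envelope is at most $nx$. Outside a set of probability $\lambda/n\le(M/(nx))^s$, it is at most $x\lambda\le u\le M$. Hence (3) and (4) hold.

With probability at least $1-e^{-\lambda}$, some observation falls in some $D_j$. Then $P_n\gamma_j<0$, so $\hat\jmath\ne1$. □

#### 6.2.2. Main proof

**Proof of Theorem 5.1(i).** Let $x=\mathbf ER$, which we may assume is positive. By concavity,

$$\sum_j\mathbf P(\hat\jmath=j)P(\xi_j-\zeta_*)^2\le\mathbf Ev(R)\le v(x).$$

By (1) and Lemma 3.1, $x\le U(x)$. Hence $x\le\Psi$. □

**Proof of Theorem 5.1(ii).** Define $b$ by $1-2b=(1+\eta)^{-1/2}$, and choose $\alpha\in(0,1)$ with $s(1-\alpha)>r$. Fix

$$x\ge x_1:=\max\{(1+\eta)\Psi,\ 3s'(u+w)/b\}.$$

Put $t_j=x/(x\vee\delta_j)$, $\phi_j=t_j\xi_j$ and $F=\max_jP_n\phi_j$. By (1), $R\ge x$ implies $F\ge x$. Convexity of the square and concavity of $v$ give

$$P(\phi_j-\zeta_*)^2\le t_jv(\delta_j)+(1-t_j)v(0)\le v(t_j\delta_j)\le v(x).$$

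Lemmas 3.1 and 3.2 therefore yield $\mathbf EF\le(1-2b)x$.

Let $K=nu(x/u)^{1-\alpha}\ge nu$ and $F'=\max_jP_n(\phi_j1\{\Gamma\le K\})^c$. Then

$$|F-F'|\le(P_n+P)\Gamma1\{\Gamma>K\},\qquad P\Gamma1\{\Gamma>K\}\le s'u.$$

Thus $\mathbf EF'\le(1-2b)x+2s'u\le x$. Outside an event of probability at most $n(M/K)^s=(u/x)^{s(1-\alpha)}$, we have $F\le F'+s'u$. There, $R\ge x$ implies $F'-\mathbf EF'\ge bx$.

Apply Lemma 6.2 to $nF'$, with $B=2K$ and $V=4nv(x)$:

$$\mathbf P(F'-\mathbf EF'\ge bx)\le\exp\Big(-\frac{b^2}{8/a(x)+14(u/x)^\alpha}\Big).$$

By (5), $a(x)\ge x/w$. Writing $y=x/(u+w)\ge1$, we conclude that

$$\mathbf P(R\ge x)\le y^{-s(1-\alpha)}+\exp(-b^2y^\alpha/22).$$

Integration over $x\ge x_1$ gives $\mathbf ER^r\le x_1^r+c(\eta,r,s)(u+w)^r$, which proves the claim. □

**Proof of Theorem 5.1(iii).** It suffices to show that $\liminf W_1/\Psi\ge1$ along every sequence of parameters with $(u+w)/\Psi\to0$. Indeed, there is then a constant $c(\eta,s)$ such that $W_r\ge W_1\ge(1-\eta)\Psi$ whenever $\Psi>c(u+w)$. In the opposite case the assertion is trivial.

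Fix such a sequence. Write $L=\log p$, $\bar v=v(\Psi)$ and $\bar a=a(\Psi)=n\Psi^2/\bar v$. By (5), $\bar a\to\infty$.

*Step 1: $\log\bar a=o(L)$.* For fixed $\varepsilon>0$, apply (9) with $x=\Psi$, $K=\varepsilon n\Psi$ and $\Lambda=\frac12\log\bar a$. Dividing by $\Psi$ gives

$$1\le\frac{\varepsilon L}{\Lambda}+\frac4{\varepsilon\Lambda\sqrt{\bar a}}+\frac{\varepsilon^{1-s}}{s-1}\Big(\frac u\Psi\Big)^s.$$

The last two terms tend to zero. As $\varepsilon$ is arbitrary, $L/\Lambda\to\infty$. In particular, $L\to\infty$.

*Step 2: truncation.* Choose pairs $(\mu,\nu)$ admissible at level $\Psi$ with $\nu\xi\sim\Psi$. Put $K=nu$, $X=T_K\xi$ and $Y=T_K\zeta$. By (7), $\mu(G-K)_+\le u/(s-1)=o(\Psi)$. Hence

$$\mu X=o(\Psi),\qquad\nu X\sim\Psi,\qquad\mu Y^2\le v(0),\qquad\mu(X-Y)^2\le\bar v.$$

We also need the second moment of $X$ under $\nu$. The variable $H=X^2/K$ satisfies $0\le H\le G$, $\mu H\le s'M$ and $\mu H^2\le\mu X^2\le4\bar v$. So the laws of

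$$\big(G,\ 0,\ (H-\mu H)/(2s')\big)$$

under $\mu$ and $\nu$ form an admissible pair at level $\Psi$. Therefore $\nu H-\mu H\le2s'\Psi$, and

$$\nu X^2\le4\bar v+2s'nu\Psi=o(n\Psi^2).\tag{12}$$

*Step 3: a bounded likelihood ratio.* Fix $0<\varepsilon<1/3$, and define

$$\mu'=(1-1/\bar a)\mu+\nu/\bar a,\qquad\nu'=(1-\varepsilon)\nu+\varepsilon\mu',\qquad f=d\nu'/d\mu'.$$

The law of $(G,\zeta)$ is unchanged, and $\varepsilon\le f\le\bar a$. By convexity, $\nu'\log f\le(1-\varepsilon)\rho$. Step 2 and the identity $n\Psi^2/\bar a=\bar v$ give

$$m:=\mu'X=o(\Psi),\qquad\mu'(X-Y)^2\le(1+o(1))\bar v,\tag{13}$$

$$\nu'X=(1-\varepsilon+o(1))\Psi,\qquad\nu'X^2=o(n\Psi^2).$$

For all real $t$ we have $t^2\le(2+t_+)(t-1+e^{-t})$. Put $t=\log f$, multiply by $f$, and integrate with respect to $\mu'$. By Step 1,

$$n\,\nu'(\log f)^2\le(2+\log\bar a)L=o(L^2).$$

For $n$ independent copies of $(G,\zeta,\xi)$, consider the event

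$$\mathcal B=\Big\{\sum_i\log f_i\le(1-\varepsilon/2)L,\quad\frac1n\sum_i(X_i-m)>(1-2\varepsilon)\Psi\Big\}.$$

Chebyshev's inequality shows that $(\nu')^{\otimes n}(\mathcal B)\to1$.

*Step 4: random coding.* Let $\omega=(G_i,\zeta_i)_{i\le n}$. Its law is the same under both product measures, so $\prod_if_i$ is also their likelihood ratio conditionally on $\omega$. With probability tending to one, therefore,

$$(\mu')^{\otimes n}(\mathcal B\mid\omega)\ge p^{-1+\varepsilon/2}\,(\nu')^{\otimes n}(\mathcal B\mid\omega)\ge\tfrac12p^{-1+\varepsilon/2}.\tag{14}$$

Define one observation as $Z=(G,\zeta,\xi^{(2)},\dots,\xi^{(p)})$. Here the $\xi^{(j)}$ are conditionally independent given $(G,\zeta)$, and each $(G,\zeta,\xi^{(j)})$ has law $\mu'$. Take $n$ independent observations.

When (14) holds, the conditional probability that $\mathcal B$ fails for every $j\ge2$ is at most $\exp(-p^{\varepsilon/2}/4)$. So $\mathcal B$ holds for some $j$ with probability tending to one.

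*Step 5: the losses.* Put $t=1-3\varepsilon$ and $\delta=t(1-2\varepsilon)\Psi$, and define

$$\gamma_0=-\mathcal E_*-t(Y-\mu Y),\qquad\gamma_1=0,\qquad\gamma_j=\delta-t\big(T_K\xi^{(j)}-m\big),\quad j\ge2.$$

Then $\gamma_*=\gamma_1$ has excess risk $\mathcal E_*$, and $\delta_j=\delta$ for $j\ge2$. We have $\sigma^2(\gamma_1-\gamma_0)\le v(0)$. By (13) and (5), eventually

$$\sigma^2(\gamma_j-\gamma_0)\le t^2(1+o(1))\bar v\le t(1-2\varepsilon)\bar v\le v(\delta).$$

Since $m=o(\Psi)$ and $\Psi\le s'M\le s'G$, eventually also $\Gamma\le t(G+|m|)\le G$. Thus (3) and (4) hold.

If $\mathcal B$ holds for $j$, then $P_n\gamma_j<0$, and so $R=\delta$. It follows that

$$\liminf W_1/\Psi\ge(1-3\varepsilon)(1-2\varepsilon).$$

Let $\varepsilon\downarrow0$. □

#### 6.2.3. The remaining results

**Proof of Corollary 5.1.** Since $\Psi$ is nondecreasing in $\rho$, Theorem 5.1(i) gives the upper bound.

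For $0<t<1$, replacing $\nu$ by $t\nu+(1-t)\mu$ shows that $U_{t\rho}\ge tU_\rho$, where the subscript is the divergence bound. Also $U_\rho(t^2x)\ge tU_\rho(x)$, by the proof of Lemma 3.2. Hence $\Psi(t\rho)\ge t^2\Psi(\rho)$.

Take $p=\lfloor e^{n\rho_1}\rfloor$ and let $n\to\infty$. Then $\Psi(\rho)\to\Psi(\rho_1)$ and $u+w\to0$. Apply Theorem 5.1(iii) and let $\eta\downarrow0$. □

**Proof of Corollary 5.2.** Here $L=\log p\to\infty$ and $h=uL^{1/s'}$. By (5), $w\le g/\sqrt{2L}$ and $A\le Lp_0$. Thus $\log(e+A)=o(L)$, and Lemma 3.3(ii) gives $u+w=o(\Psi)$. Apply Theorem 5.1 and Lemma 3.3(iii), (iv). □

**Proof of Theorem 5.2.** The assumptions imply $p_0\to\infty$. Let $G_1,\dots,G_n$ be i.i.d. with $\mathbf P(G_i>t)=(M/t)^s$ for $t\ge M$. The exponential representation of uniform order statistics (see [14]) gives

$$\frac{(G_{(1)},\dots,G_{(k)})}{nu}\ \longrightarrow\ (\tau_1^{-1/s},\dots,\tau_k^{-1/s})\quad\text{in law}.\tag{15}$$

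*Upper bound.* In an i.i.d. problem, (4) allows a coupling with $\Gamma(Z_i)\le G_i$ for all $i$. Apply (10) with $x=yu$. Its last term tends to zero, because $a(yu)\ge(y\wedge y^2)p_0$. Now use (15) and let $\varepsilon\downarrow0$ to obtain the tail bound. By (11) and the reverse Fatou lemma, $\limsup W_r/u\le\|S_k\|_r$.

*Construction.* Fix an integer $D\ge2$ and put $N=\lceil4kD^{s+3}p_0\rceil$. Let $Z=(G,B)$, where $G$ is as above and $B$ is independent of $G$ and uniform on $\{1,\dots,N\}$. Set

$$l(G)=\min\{\lfloor DG/(nu)\rfloor,\ D^2\}.$$

A *cell* is a set $I=\{B=b,\ l(G)=l\}$ with $1\le b\le N$ and $1\le l\le D^2$. Its *height* is $x_I=lu/D$. We have $nP(I)\le D^s/N$ and $\sum_InP(I)\le D^s$.

For each collection $\mathcal S$ of at most $k$ cells, define a candidate

$$\gamma_{\mathcal S}=\sum_{I\in\mathcal S}x_I\,(1-1/D-n1_I),$$

and put $\gamma_0=-\mathcal E_*$. There are at most $(ND^2+1)^k$ candidates, which is eventually less than $p$. Complete the list with copies of $\gamma_\emptyset=0$.

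For nonempty $\mathcal S$, uniformly and eventually,

$$\delta_{\mathcal S}=(1-1/D-o(1))\sum_{I\in\mathcal S}x_I\ge\frac u{4D},\qquad\sigma^2(\gamma_{\mathcal S})\le\frac{kD^{s+2}nu^2}N\le\frac{v(u)}{4D}\le v(\delta_{\mathcal S}).$$

So $\gamma_*=0$ and (3) holds. The function $\sum_{I\in\mathcal S}nx_I1_I$ takes values in $[0,G]$, and its mean is at most $kD^{s+1}u/N\le M$. Hence $\Gamma\le G$, and (4) holds.

The probability that some cell contains two observations is at most $\sum_I(nP(I))^2\le D^{2s}/N\to0$. Otherwise, an occupied cell contributes $-x_I/D$ to $P_n\gamma_{\mathcal S}$, and an empty cell contributes a positive amount. The selected collection then consists of $k$ highest occupied cells, or of all occupied cells if there are fewer than $k$. On this event,

$$\frac Ru=(1-1/D-o(1))\sum_{i=1}^k\frac{l(G_{(i)})}D.$$

Let $D\to\infty$ sufficiently slowly. By (15), $R/u\to S_k$ in law. Fatou's lemma gives $\liminf W_r/u\ge\|S_k\|_r$. □

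**Proof of Theorem 5.3.** Lemma 6.4, with $\varepsilon=1/4$ and $\lambda=\theta(x)/4$, gives for all $p$ and $x$

$$W_r\ge\frac x2\Big(\frac{\theta(x)}5\Big)^{1/r}.\tag{16}$$

(i) The lower bound is (16). For the upper bound, put $\Theta=\sup_xx^r\theta(x)$, and define

$$a(z)=p,\qquad y=\inf\{x\ge u:\ (u/x)^s\le p/a(x)\}\in[u,\infty].$$

Since $p\le p_0$, we have $z\le u$. Thus $\theta(z)=1$ and $z^r\le\Theta$. On $[z,y)$ we have $\theta=p/a$, so Lemma 6.3 gives

$$\mathbf ER^r1\{z\le R<y\}\le\Theta\,\mathbf Ea(R)/p\le4\Theta.$$

If $y<\infty$, then $\theta(y)=(u/y)^s$, and (11) gives

$$\mathbf ER^r1\{R\ge y\}\lesssim y^r(u/y)^s\le\Theta.$$

Adding the three contributions proves (i).

(ii) We have $w\le g$, since $2\log p\ge1$. From $h=u(\log p)^{1/s'}$, (5) and $p_0\le p$, we get $A\le p^2$. Hence $u\lesssim h\{\log(e+A)\}^{-1/s'}$. Lemma 3.3(ii) and Theorem 5.1(ii) now give $W_r\lesssim\Psi$.

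By Theorem 5.1(iii), $\Psi\lesssim W_r+u+w$. Since $\theta(u)=1$, inequality (16) gives $u\lesssim W_r$. It remains to show that $w\lesssim W_r$.

Let $Z$ be a fair sign and $\delta=w/4$. Take $\gamma_0=-\mathcal E_*$, $\gamma_1=0$ and $\gamma_j=\delta-\sqrt{v(\delta)}\,Z$ for $j\ge2$. Conditions (3) and (4) hold, because $v(\delta)\le v(g)\le M^2$. As $a(\delta)\le1/4$, we have $R=\delta$ whenever $n^{-1/2}\sum_iZ_i>1/2$. By symmetry and the Paley–Zygmund inequality, this event has probability at least $3/32$. □

### 6.3. Proof for Section 4

**Proof of Lemma 4.1(i).** Here $a(x)=nx/C^2$, so Lemma 6.3 gives $W_1\le C^2(p-1)/n$. Conversely, fix $\varepsilon$ and apply Lemma 6.4 with $x=u$ and $\lambda=(1-2\varepsilon)(p-1)/p_0\to0$. Since $u/p_0=C^2/n$,

$$W_1\ge(1-o(1))(1-2\varepsilon)^2\,C^2(p-1)/n.$$

Let $\varepsilon\downarrow0$. □
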